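# Summarization with 1 − 1/e − ε of the Coverage at a Quarter of the Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a summary can be guaranteed non-redundant while keeping essentially the best approximation factor for coverage. Let the sentences lie in a metric space and let coverage be non-negative, monotone, and submodular. Suppose some $k$ sentences have pairwise distances at least $D$. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds $k$ sentences with pairwise distances at least $D/4$ whose expected coverage is at least $1-1/e-\varepsilon$ times that of the best such set. The guarantee extends to objectives that also contain sum and spanning tree dispersion. It rests on a rounding of the ball relaxation that loses nothing, in expectation, for any submodular function, and the constant $1/4$ is best possible for such a rounding. The key step is a local form of the union bound: Shearer's condition holds whenever every radius-two neighborhood has total probability below one.

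## 1 Introduction

An extractive summary should cover its source and should not repeat itself. The first demand is commonly modeled by a monotone submodular function $g$ (Lin and Bilmes, 2011). With a budget of $k$ sentences, $g$ can be maximized to within $1-1/e$ (Nemhauser et al., 1978), and no better constant is possible unless P = NP (Feige, 1998).

For the second demand, Dasgupta et al. (2013) placed a metric on the sentences and added a *dispersion* term to the objective. They considered the sum of pairwise distances $h_{\rm s}$, the minimum spanning tree cost $h_{\rm t}$, and the minimum distance $h_{\rm m}$, with factors $1/2$, $1/(3\log k)$, and $1/4$. Only $h_{\rm m}$ rules out every near-duplicate pair. For this function, their algorithm computes one summary for coverage and another for dispersion and keeps the better. So does their universal algorithm. The output may therefore meet only one of the two demands.

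This leaves a basic question. How much coverage must an efficient algorithm give up to guarantee non-redundancy? A greedy algorithm keeps half the coverage at half the minimum distance (Fahrbach et al., 2024). Sampling from a relaxation and then deleting close pairs loses coverage with the deletions. One might thus expect the factor $1-1/e$ to be approachable only as the guaranteed separation tends to zero.

We prove that an absolute constant suffices. Against any $k$-sentence summary $O$ with $h_{\rm m}(O)\ge D$, our algorithm obtains expected coverage $(1-1/e-\varepsilon)g(O)$, and its output always has $h_{\rm m}\ge D/4$. If the objective also contains $h_{\rm s}$ and $h_{\rm t}$, those terms enter the guarantee with factors $1/2-\varepsilon$ and $1/6-\varepsilon$, and the coverage factor is unchanged. The running time is polynomial for each fixed $\varepsilon$.

The reason is a structural fact. Suppose a fractional solution puts mass at most one on each open ball of radius $D/2$. Then it is exactly the vector of marginals of a negatively associated random set, of random size, whose points are always $D/4$ apart. This is false for every constant above $1/4$. For symmetric determinantal point processes (DPPs), which Dasgupta et al. (2013) proposed combining with dispersion, it is false for every positive constant.

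## 2 Related Work

Without coverage, greedy selection gives a factor $1/2$ for $h_{\rm m}$, which is optimal unless P = NP (Ravi et al., 1994), and $1/4$ for $h_{\rm t}$ (Halldórsson et al., 1999). Borodin et al. (2012) obtain $1/2$ for coverage plus $h_{\rm s}$. The closest result to ours is that of (Fahrbach et al., 2024), who obtain $1/2-\varepsilon$ for coverage plus $h_{\rm m}$ over sets of at most $k$ points. We know of no earlier algorithm whose coverage factor approaches $1-1/e$ at a fixed positive fraction of the separation.

The ball relaxation is due to (Addanki et al., 2022). Mestre et al. (2026) round it at separation $D/4$ to meet group quotas exactly, in time exponential in $k$. They also use the bound on the mass of radius-two neighborhoods, within an augmenting argument. Neither paper treats submodular objectives. That negative dependence yields lossless submodular rounding is known (Christofides and Vaggelatou, 2004; Qiu and Singla, 2022).

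Our random set follows the measure of (Shearer, 1985); see also (Holroyd and Liggett, 2016; Hofer-Temmel, 2017). Our main technical contribution is Lemma 1, which shows that this measure exists on the whole ball relaxation, with no scaling. We sample it using heaps of pieces (Cartier and Foata, 1969; Viennot, 1986). Lemmas 2 and 3 are supporting facts about these classical objects. We prove them for completeness and make no priority claim for them.

The optimization step combines online gradient ascent (Zinkevich, 2003) with the non-oblivious gradient of (Filmus and Ward, 2014; Zhang et al., 2022). The treatment of $h_{\rm t}$ follows the sample-and-augment idea of (Gupta et al., 2007).

## 3 Framework

We first define the relaxation and the distribution used to round it. We then give the algorithm and its analysis, and finally examine the constant $1/4$.

### 3.1 Preliminaries

Let $U$ be a set of $n$ sentences with a metric $d$ of diameter $\Delta$. A *summary* is a subset of size $k\ge2$. For $S\subseteq U$, let $h_{\rm s}(S)$ be the sum of distances over unordered pairs, $h_{\rm t}(S)$ the cost of a minimum spanning tree, and $h_{\rm m}(S)$ the least distance between distinct points ($\infty$ if $|S|\le1$). Call $S$ *$\rho$-separated* if $h_{\rm m}(S)\ge\rho$. Let $d(v,S)=\min_{u\in S}d(u,v)$, with the convention $d(v,\emptyset)=0$.

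The coverage function $g$ is non-negative, monotone, and submodular, and is given by a value oracle. For weights $\delta_{\rm s},\delta_{\rm t}\ge0$, the objective and the benchmark are

$$f=g+\delta_{\rm s}h_{\rm s}+\delta_{\rm t}h_{\rm t},\qquad f^*=\left(1-\tfrac1e\right)g+\tfrac12\delta_{\rm s}h_{\rm s}+\tfrac16\delta_{\rm t}h_{\rm t}.$$

Fix $D>0$ and let $B(v)=\{u:d(u,v)<D/2\}$. Write $x(W)=\sum_{v\in W}x_v$ and $x^W=\prod_{v\in W}x_v$. The *ball relaxation* is

$$P=\{x\in\mathbb R_{\ge0}^U: x(B(v))\le1\text{ for all }v\},\qquad P_k=\{x\in P:x(U)=k\}.$$

A $D$-separated set $O$ has at most one point in each $B(v)$, so its indicator $\mathbf 1_O$ lies in $P$.

Suppose a $D$-separated summary exists. If $|Y|<k$, the balls around $Y$ miss one of its points, so some point is at distance at least $D/2$ from all of $Y$. (This is Lemma 1(iii) of (Dasgupta et al., 2013).) Adding such points extends any $D/4$-separated $Y$ with $|Y|\le k$ to a $D/4$-separated summary $\mathrm{pad}(Y)$.

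The *conflict graph* $G$ joins distinct points at distance less than $D/4$. Let $N[v]$ and $N^2[v]$ be the sets of vertices within one and two steps of $v$, including $v$. The triangle inequality gives $N^2[v]\subseteq B(v)$.

The remaining definitions apply to any graph on $U$. For $x\ge0$ and $W\subseteq U$, let

$$Z_W=Z_W(x)=\sum_{I\subseteq W\text{ independent}}(-1)^{|I|}x^I.$$

For $v\in W$ we have

$$Z_W=Z_{W-v}-x_vZ_{W\setminus N[v]}.\tag{1}$$

Call $x$ *admissible* if $Z_W\ge0$ for all $W$. In that case *Shearer's measure* $\mu_x$ gives each independent set $I$ the mass $x^IZ_{U\setminus N[I]}$, where $N[I]=\bigcup_{v\in I}N[v]$. By inclusion–exclusion, $\mu_x$ is a probability distribution, and $R\sim\mu_x$ is characterized by

$$\Pr[I\subseteq R]=\begin{cases}x^I&\text{if $I$ is independent,}\\0&\text{otherwise.}\end{cases}\tag{2}$$

Also $\Pr[R\cap W=\emptyset]=Z_W$.

We record two consequences of (2). First, keeping each point of $R$ independently with probability $\lambda<1$ gives $\mu_{\lambda x}$, and so

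$$Z_W(\lambda x)=\mathbb E\,(1-\lambda)^{|R\cap W|}>0.\tag{3}$$

Second, for every set function $\varphi$,

$$\mathbb E\big[\mathbf 1[v\in R]\,\varphi(R-v)\big]=x_v\,\mathbb E\,\varphi(R\setminus N[v]).\tag{4}$$

Indeed, (2) gives (4) for the functions $\varphi(Y)=\mathbf 1[I\subseteq Y]$, and these span all set functions.

Let $Q_x$ contain each $v$ independently with probability $x_v$. A random set $R$ is *negatively associated* if $\mathrm{Cov}(\varphi_1(R\cap A),\varphi_2(R\setminus A))\le0$ for all $A\subseteq U$ and all non-decreasing $\varphi_1,\varphi_2$.

### 3.2 Algorithm

The rounding routine maintains a list of vertices, with repetitions allowed. An entry $v$ is *exposed* if no later entry belongs to $N[v]$. The exposed entries are distinct and form an independent set.

> **Algorithm 1** Round$(y,T)$.
>
> 1. Start with the empty list and draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
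> 2. Repeat $\tau$ times: choose $v\in U$ uniformly and flip a fair coin. On heads, append $v$ with probability $y_v$. On tails, delete the exposed occurrence of $v$, if there is one.
> 3. Return the set of exposed entries.

Fix $0<\varepsilon<1/8$ and let $M=\max_v g(\{v\})+(\delta_{\rm s}+\delta_{\rm t})\Delta$. We assume $M>0$, since otherwise $f\equiv0$. With $\lambda=1-\varepsilon$, define for $x\in P_k$

$$
\begin{aligned}
a_v&=\int_0^1e^{t-1}\,\mathbb E[g(Q_{tx}+v)-g(Q_{tx})]\,dt,\\
b_v&=\tfrac12\sum_u x_u\,d(u,v),\\
r_v&=\mathbb E_{R\sim\mu_{\lambda x}}\,d(v,R\setminus N[v]),
\end{aligned}
$$

and let

$$c(x)=\lambda^2a+\lambda^2\delta_{\rm s}b+\tfrac{\lambda}{3}\delta_{\rm t}r.$$

Lemma 1 below shows that $\mu_{\lambda x}$ exists. One uniform $t\in[0,1]$, one sample of $Q_{tx}$, and one sample of $R$ give an unbiased estimate $\hat c(x)$, whose coordinates lie in $[0,kM]$.

Choose $k_0=O(\varepsilon^{-2}\log(1/\varepsilon))$ so that for all $k\ge k_0$,

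$$ke^{-\lambda(k-1)}\le\varepsilon\quad\text{and}\quad e^{-\varepsilon^2k/2}\sum_{i\ge1}(k+i)^2\lambda^i\le\varepsilon.\tag{5}$$

This is possible because the sum is $O(k^2/\varepsilon^3)$. Set $J=\lceil(kn/\varepsilon)^2\rceil$, $\theta=1/(kM\sqrt J)$, and $T=\lceil2n^2k^2(J+1)/\varepsilon^2\rceil$.

> **Algorithm 2** Summarize. Each draw from $\mu_{\lambda x}$ is implemented by Round$(\lambda x,T)$.
>
> 1. If $k<k_0$, return the best $D$-separated summary, found by enumeration.
> 2. Pick $x^{(1)}\in P_k$. For $j=1,\dots,J$, let $x^{(j+1)}$ be the Euclidean projection of $x^{(j)}+\theta\hat c(x^{(j)})$ onto $P_k$.
> 3. Draw $j$ uniformly from $\{1,\dots,J\}$ and draw a fresh $R$ from $\mu_{\lambda x^{(j)}}$. Let $S_1=\mathrm{pad}(R)$ if $|R|\le k$, and $S_1=\mathrm{pad}(\emptyset)$ otherwise.
> 4. Let $S_2$ be the padding of a singleton that maximizes $g$. Let $S_3$ be the padding of a pair at distance $\Delta$.
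> 5. Return whichever of $S_1,S_2,S_3$ has the largest $f$.

### 3.3 Analysis

We begin with the fact that makes the rounding possible.

**Lemma 1.** *In any finite graph, if $x\ge0$ and $x(N^2[v])\le1$ for every vertex $v$, then $x$ is admissible.*

*Proof.* By continuity, we may assume that every $x_v$ is positive and every inequality $x(N^2[v])\le 1$ is strict. We prove by induction on $|W|$ that $Z_W>0$ and

$$Z_W\ge\big(1-x(W\cap N^2[v])\big)\,Z_{W\setminus N[v]}\quad\text{for all }v\in U.\tag{6}$$

This is clear for $W=\emptyset$. Let $W\neq\emptyset$ and assume both claims for its proper subsets. It suffices to prove (6), since taking $v\in W$ then gives $Z_W>0$.

By (1) and positivity, $Z$ is non-increasing on the proper subsets of $W$. Hence, for $E\subseteq Y\subseteq W$,

$$Z_Y\ge Z_{Y\setminus E}-\sum_{u\in E}x_u\,Z_{(Y\setminus E)\setminus N[u]}.\tag{7}$$

To see this, add the elements of $E$ to $Y\setminus E$ one at a time. Adding $u$ subtracts $x_uZ_{Y'}$, where $Y'$ is a proper subset of $W$ containing $(Y\setminus E)\setminus N[u]$.

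Fix $v$ and let $A=W\cap N[v]$. If $A=\emptyset$, then (6) follows from $Z_W>0$, so assume $A\ne\emptyset$. Put $W_0=W\setminus A$. For $u\in A$, define

$$C_u=W_0\cap N[u],\qquad \beta_u=x(C_u),\qquad W_u=W_0\setminus C_u.$$

Let $C=\bigcup_{u\in A}C_u$, and for $w\in C$ let $\alpha_w=x(A\cap N[w])>0$.

Take $w\in C_u$. The set $N^2[w]$ contains $A\cap N[w]$, and it contains $C_u$ by way of $u$. These two sets are disjoint from each other and from $W_u$. Therefore $1-x(W_u\cap N^2[w])\ge\alpha_w+\beta_u$, and the induction hypothesis gives

$$Z_{W_u}\ge(\alpha_w+\beta_u)\,Z_{W_u\setminus N[w]}.$$

If $C_u\ne\emptyset$, apply (7) with $Y=W_0$ and $E=C_u$:

$$\frac{Z_{W_0}}{Z_{W_u}}\ge1-\sum_{w\in C_u}\frac{x_w}{\alpha_w+\beta_u}=\sum_{w\in C_u}\frac{x_w}{\beta_u}\cdot\frac{\alpha_w}{\alpha_w+\beta_u}.$$

The weights $x_w/\beta_u$ sum to one. By the convexity of $z\mapsto1/z$,

$$\frac{Z_{W_u}}{Z_{W_0}}\le\sum_{w\in C_u}\frac{x_w}{\beta_u}\Big(1+\frac{\beta_u}{\alpha_w}\Big)=1+\sum_{w\in C_u}\frac{x_w}{\alpha_w}.$$

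The final bound also holds when $C_u=\emptyset$. Now apply (7) with $Y=W$ and $E=A$, and exchange the sums:

$$\frac{Z_W}{Z_{W_0}}\ge1-x(A)-\sum_{w\in C}\frac{x_w}{\alpha_w}\sum_{u\in A\cap N[w]}x_u=1-x(A)-x(C).$$

Since $A$ and $C$ are disjoint subsets of $W\cap N^2[v]$, this proves (6). □

The next two lemmas show that Shearer's measure preserves submodular value and that Algorithm 1 samples it.

**Lemma 2.** *If $x$ is admissible, then $R\sim\mu_x$ is negatively associated, and $\mathbb E\varphi(R)\ge\mathbb E\varphi(Q_x)$ for every submodular $\varphi$.*

*Proof.* Expand an arbitrary set function as $\varphi(Y)=\sum_{I\subseteq Y}\hat\varphi(I)$. Define $L_G\varphi=\sum_I\hat\varphi(I)x^I$, where $I$ ranges over the independent sets of $G$. By (2), $L_G\varphi=\mathbb E\varphi(R)$. For distinct $u,v\notin Y$, let

$$\partial_{uv}\varphi(Y)=\varphi(Y+u+v)-\varphi(Y+u)-\varphi(Y+v)+\varphi(Y)=\sum_{I\subseteq Y}\hat\varphi(I+u+v).$$

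Delete an edge $uv$. The new independent sets are the sets $I+u+v$ with $I$ independent and disjoint from $N[u]\cup N[v]$. Hence

$$L_{G-uv}\varphi-L_G\varphi=x_ux_v\,\mathbb E\,\partial_{uv}\varphi\big(R\setminus(N[u]\cup N[v])\big).\tag{8}$$

For $\varphi(Y)=\mathbf 1[Y\cap W=\emptyset]$ we have $\partial_{uv}\varphi\ge0$, so the deletion does not decrease $Z_W$. Thus $x$ stays admissible, and (8) can be applied repeatedly.

If $\varphi$ is submodular, no deletion increases its expectation. Deleting all edges turns $R$ into $Q_x$, which proves the inequality.

For negative association, take $\varphi(Y)=\varphi_1(Y\cap A)\varphi_2(Y\setminus A)$ and delete only the edges between $A$ and $U\setminus A$. For these edges $\partial_{uv}\varphi$ is a product of two non-negative increments, so the expectation does not decrease. At the end, by (2), the parts $R\cap A$ and $R\setminus A$ are independent and have their original laws. □

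**Lemma 3.** *If $x$ is admissible and $0<\lambda<1$, the output of Round$(\lambda x,T)$ is within total variation distance $2n^2/((1-\lambda)T)$ of $\mu_{\lambda x}$.*

*Proof.* A *heap* is a list considered up to swaps of consecutive entries that are non-adjacent in $G$. For a heap $H$, let $|H|$ be its length and $x^H$ the product of $x_v$ over its entries. The theorem of (Cartier and Foata, 1969) states that, as formal power series,

$$\sum_Ht^{|H|}x^H=1/Z_U(tx).$$

By (3), the right side has no singularity in $[0,1)$. A power series with non-negative coefficients is singular at its radius of convergence (Pringsheim's theorem), so this series converges on $[0,1)$.

Put $y=\lambda x$ and let $\pi(H)=Z_U(y)\,y^H$, a probability distribution on heaps. By (3), with $R\sim\mu_x$,

$$\mathbb E_\pi|H|=-\lambda\frac{d}{d\lambda}\log Z_U(\lambda x)=\frac{\lambda}{1-\lambda}\cdot\frac{\mathbb E[|R|(1-\lambda)^{|R|}]}{\mathbb E[(1-\lambda)^{|R|}]}\le\frac n{1-\lambda}.$$

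The exposed set depends only on the heap. For independent $I$, appending $I$ is a bijection from all heaps onto the heaps whose exposed set contains $I$. Under $\pi$ this event therefore has probability $y^I$, so the exposed set has law $\mu_y$.

A step of Round moves from $H$ to $Hv$ with probability $y_v/(2n)$, and back with probability $1/(2n)$. By detailed balance, $\pi$ is stationary.

Now run the chain from a heap drawn from $\pi$, and call its initial entries *old*. Whether an entry is exposed depends only on later entries. So the new entries evolve exactly as a run started from the empty list, and the exposed sets of the two runs differ only when an old entry is exposed.

An exposed entry is deleted in the next step with probability $1/(2n)$. Each old entry is thus exposed at no more than $2n$ times in expectation. The probability that the two exposed sets differ at the uniform time $\tau$ is at most $2n\,\mathbb E_\pi|H|/T$. □

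Together, these lemmas give the rounding theorem.

**Theorem 4.** *For every finite metric space and every $x\in P$, there is a negatively associated random set $R$ that is always $D/4$-separated and satisfies*

$$\Pr[v\in R]=x_v\ \text{ for all }v,\qquad \mathbb E\varphi(R)\ge\mathbb E\varphi(Q_x)\ \text{ for all submodular }\varphi.$$

*It can be sampled to within total variation distance $\eta$ in time $\mathrm{poly}(n,1/\eta)$, by an algorithm whose output is always $D/4$-separated.*

*Proof.* Since $N^2[v]\subseteq B(v)$, Lemma 1 shows that $x$ is admissible for the conflict graph. Take $R\sim\mu_x$ and apply (2) and Lemma 2.

To sample, use Lemma 3 with $\lambda=1-\eta/(2n)$ and $T=\lceil8n^3/\eta^2\rceil$. The output is within $\eta/2$ of $\mu_{\lambda x}$. By thinning, $\mu_{\lambda x}$ is within $\eta/2$ of $\mu_x$. □

We return to Algorithm 2, with $\lambda=1-\varepsilon$. Padding can lower $h_{\rm t}$, so we work with a monotone substitute. Let $\mathrm{tour}(Y)$ be the length of a shortest closed tour through $Y$, which is zero if $|Y|\le1$. This function is monotone, and $h_{\rm t}\le\mathrm{tour}\le2h_{\rm t}$. Hence

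$$\bar f=g+\delta_{\rm s}h_{\rm s}+\tfrac12\delta_{\rm t}\,\mathrm{tour}$$

is monotone and at most $f$. The algorithm never evaluates $\bar f$.

**Lemma 5.** *Let $k\ge k_0$, $x\in P_k$, and $R\sim\mu_{\lambda x}$. For every $D$-separated summary $O$,*

$$\mathbb E\bar f(R)\ge\lambda^2f^*(O)+c(x)\cdot(x-\mathbf 1_O).$$

*Proof.* Write $z=x-\mathbf 1_O$. We bound the three terms in turn.

(i) *Coverage.* Let $\psi(t)=\mathbb Eg(Q_{tx})$ and $m_v(t)=\mathbb E[g(Q_{tx}+v)-g(Q_{tx})]$. By monotonicity,

$$\psi'(t)=\sum_vx_v\,\mathbb E[g(Q_{tx}+v)-g(Q_{tx}-v)]\ge m(t)\cdot x.$$

By monotonicity and submodularity, $\psi(t)\ge g(O)-m(t)\cdot\mathbf 1_O$. Adding these gives

$$(e^{t-1}\psi(t))'\ge e^{t-1}\big(g(O)+m(t)\cdot z\big).$$

Integrating over $[0,1]$ and using $\psi(0)\ge0$, we get $\psi(1)\ge(1-1/e)g(O)+a\cdot z$. Submodularity also makes $\psi$ concave. By Lemma 2,

$$\mathbb Eg(R)\ge\psi(\lambda)\ge\lambda\psi(1)\ge\lambda^2\big((1-1/e)g(O)+a\cdot z\big).$$

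(ii) *Sum dispersion.* By (2), a non-adjacent pair $u,v$ lies in $R$ with probability $\lambda^2x_ux_v$. Since $x(N[u])\le1$, the sum of $x_ux_vd(u,v)$ over the edges of $G$ is at most $kD/8$. So

$$\mathbb Eh_{\rm s}(R)\ge\lambda^2(b\cdot x-kD/8).$$

For each $u$, the triangle inequality gives $h_{\rm s}(O)\le(k-1)\sum_{o\in O}d(o,u)$. Average this with weights $x_u/k$ and use $h_{\rm s}(O)\ge\binom k2D$:

$$b\cdot\mathbf 1_O\ge\frac{k\,h_{\rm s}(O)}{2(k-1)}\ge\frac{h_{\rm s}(O)}2+\frac{kD}4.$$

Hence $\mathbb Eh_{\rm s}(R)\ge\lambda^2(h_{\rm s}(O)/2+b\cdot z)$.

(iii) *Tree dispersion.* For $o\in O$, Lemma 2 gives

$$\Pr[R\subseteq N[o]]\le\prod_{v\notin N[o]}(1-\lambda x_v)\le e^{-\lambda(k-1)}.$$

By (5), with probability at least $\lambda$ all the sets $R\setminus N[o]$ are non-empty. In that event, follow a tour of $R$ and make a round trip to each $o$ from its nearest point in $R\setminus N[o]$. This walk visits all of $O$, so its length is at least $h_{\rm t}(O)$. Taking expectations,

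$$\lambda h_{\rm t}(O)\le\mathbb E\,\mathrm{tour}(R)+2r\cdot\mathbf 1_O.$$

On the other hand, (4) gives

$$\lambda\,r\cdot x=\mathbb E\sum_{v\in R}d(v,R-v)\le\mathbb E\,\mathrm{tour}(R),$$

where the last step charges each $v$ to its outgoing tour edge. Substituting $\mathbf 1_O=x-z$ yields $\lambda h_{\rm t}(O)+2r\cdot z\le(3/\lambda)\,\mathbb E\,\mathrm{tour}(R)$. That is,

$$\tfrac12\mathbb E\,\mathrm{tour}(R)\ge\tfrac{\lambda^2}6h_{\rm t}(O)+\tfrac\lambda3\,r\cdot z.$$

Adding the three bounds with weights $1,\delta_{\rm s},\delta_{\rm t}$ proves the lemma. □

We can now prove the guarantee for Algorithm 2.

**Theorem 6.** *Let $d$ be a metric, let $g$ be non-negative, monotone, and submodular, and let $0<\varepsilon<1/8$. Suppose a $D$-separated summary exists. Then Algorithm 2 always returns a summary $S$ with $h_{\rm m}(S)\ge D/4$, and for every $D$-separated summary $O$,*

$$\mathbb Ef(S)\ge(1-8\varepsilon)\Big[\big(1-\tfrac1e\big)g(O)+\tfrac12\delta_{\rm s}h_{\rm s}(O)+\tfrac16\delta_{\rm t}h_{\rm t}(O)\Big].$$

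*The running time is $\mathrm{poly}(n,1/\varepsilon)$ if $k\ge k_0$, and $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ otherwise.*

*Proof.* The case $k<k_0$ is immediate, so let $k\ge k_0$. Each $S_i$ is the padding of a $D/4$-separated set, which gives the size and separation claims. Each projection is a convex quadratic program, so the running time is as stated.

Suppose first that all draws from Shearer's measure are exact. Write $z_j=x^{(j)}-\mathbf 1_O$ and $\hat c_j=\hat c(x^{(j)})$. Since $\mathbf 1_O\in P_k$, projection does not increase the distance to it. Thus

$$\|z_{j+1}\|^2\le\|z_j\|^2+2\theta\,\hat c_j\cdot z_j+\theta^2nk^2M^2.$$

Summing over $j$ and using $\|z_1\|^2\le n$,

$$\frac1J\sum_{j=1}^J\hat c_j\cdot z_j\ge-\frac{nkM}{\sqrt J}\ge-\varepsilon M.$$

Given $x^{(j)}$, the mean of $\hat c_j$ is $c(x^{(j)})$. By Lemma 5, the set $R$ of step 3 satisfies

$$\mathbb E\bar f(R)\ge\lambda^2f^*(O)-\varepsilon M.$$

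Next we bound the loss when $|R|>k$. Condition on $x=x^{(j)}$. The function $-\lambda^{-|Y|}$ is submodular, so Lemma 2 gives

$$\mathbb E\lambda^{-|R|}\le\prod_v(1+\varepsilon x_v)\le e^{\varepsilon k}.$$

Since $\lambda e^\varepsilon\le e^{-\varepsilon^2/2}$, Markov's inequality gives $\Pr[|R|=k+i]\le\lambda^ie^{-\varepsilon^2k/2}$. Also $\bar f(Y)\le|Y|^2M$ for non-empty $Y$. By (5), the event $|R|>k$ contributes at most $\varepsilon M$ to $\mathbb E\bar f(R)$.

When $|R|\le k$, we have $f(S_1)\ge\bar f(S_1)\ge\bar f(R)$. With exact draws, therefore, $\mathbb Ef(S_1)\ge\lambda^2f^*(O)-2\varepsilon M$.

The actual algorithm calls Round $J+1$ times. By Lemma 3 and the choice of $T$, it can be coupled with the exact version so that the two differ with probability at most $\varepsilon/k^2$. Since $0\le f\le k^2M$ on summaries,

$$\mathbb Ef(S)\ge\mathbb Ef(S_1)\ge\lambda^2f^*(O)-3\varepsilon M.$$

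Finally, $f(S_2)\ge\max_vg(\{v\})$ and $f(S_3)\ge(\delta_{\rm s}+\delta_{\rm t})\Delta$, so $f(S)\ge M/2$ always. Hence $(1+6\varepsilon)\,\mathbb Ef(S)\ge(1-\varepsilon)^2f^*(O)$, which implies the theorem. □

The constant $1-1/e$ cannot be improved unless NP = RP. Indeed, if all distances equal $D$ and $\delta_{\rm s}=\delta_{\rm t}=0$, the problem contains maximum coverage (Feige, 1998).

### 3.4 The constant 1/4

Theorem 4 is sharp in two senses, and DPPs cannot replace Shearer's measure in it.

**Theorem 7.**

*(i) There are a metric, a point $x\in P$, and a coverage function $g$ such that $g(S)<\mathbb Eg(Q_x)$ for every $S$ with $h_{\rm m}(S)>D/4$.*

*(ii) There are a metric and a distribution on $D$-separated summaries such that every negatively associated $R$ with the same marginals has $\Pr[h_{\rm m}(R)\le D/4]>0$.*

*(iii) For every integer $m\ge2$, there are a metric and a distribution on $D$-separated summaries such that every DPP $R$ with a symmetric kernel and the same marginals has $\Pr[h_{\rm m}(R)\le D/m]>0$.*

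*Proof.* For (i), take the graph metric of $K_{m,m}$ with $m\ge2$, and let $D=4$ and $x_v=1/(m+1)$. (The case $m=2$ is the gadget used for quotas in (Mestre et al., 2026).) Each $B(v)$ consists of $v$ and the opposite side, so $x\in P$. Let $g(S)$ count the sides that $S$ meets. A set with $h_{\rm m}(S)>1$ has $g(S)\le1$, whereas

$$\mathbb Eg(Q_x)=2\big(1-(1+1/m)^{-m}\big)\ge10/9.$$

For (ii), take a complete binary tree of large height with its graph metric, and let $D=4$. In breadth-first order, a vertex has at most five earlier vertices within distance three: three ancestors, its sibling, and its parent's sibling. So the tree can be colored with six colors such that each color class is $4$-separated.

Place six copies far apart and shift the colors cyclically from copy to copy. The six classes now have a common size $k$, and a uniformly random class has all marginals $1/6$.

Suppose a negatively associated $R$ with these marginals always has $h_{\rm m}(R)>1$. Then $R$ is independent in the forest. Let $N[\cdot]$ and $Z$ refer to the forest, with every vertex weight equal to $y=\frac9{10}\cdot\frac16=0.15$. Put $p_W=\mathbb E\,10^{-|R\cap W|}>0$. For $v\in W$, independence and negative association give

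$$p_{W-v}-p_W=\tfrac9{10}\,\mathbb E\big[\mathbf 1[v\in R]\,10^{-|R\cap(W\setminus N[v])|}\big]\ge y\,p_{W\setminus N[v]}.$$

We claim that $Z_W>0$ and $Z_W/Z_{W-v}\ge p_W/p_{W-v}$ for all $v\in W$. We use induction on $|W|$, as in (Shearer, 1985). Telescoping the hypothesis gives $Z_{W-v}/Z_{W\setminus N[v]}\ge p_{W-v}/p_{W\setminus N[v]}$. Then by (1),

$$\frac{Z_W}{Z_{W-v}}\ge1-y\,\frac{p_{W\setminus N[v]}}{p_{W-v}}\ge\frac{p_W}{p_{W-v}}>0.$$

Now let $W$ be a complete subtree of height $i$ with root $v$, and put $q_i=1-Z_W/Z_{W-v}$. The claim gives $q_i<1$. By (1), $q_0=y$ and $q_{i+1}=y/(1-q_i)^2$. Since $q(1-q)^2\le4/27$ on $[0,1]$,

$$q_{i+1}\ge\tfrac{27}{4}\,y\,q_i=1.0125\,q_i.$$

This contradicts $q_i<1$ once the height is large enough.

For (iii), take the points $1,\dots,km$ on a line and let $D=m$. A uniformly random residue class modulo $m$ is a $D$-separated summary with marginals $1/m$.

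A symmetric DPP has $\Pr[I\subseteq R]=\det K_I$, where $K$ is a Gram matrix with eigenvalues in $[0,1]$. If $R$ never contains two consecutive points, then consecutive Gram vectors are parallel. They are non-zero, so $K$ has rank one and trace at most one. But its trace is the sum of the marginals, which is $k\ge2$. □

## 4 Using the Framework

We give three consequences of the results above.

### 4.1 One algorithm for all three dispersion functions

The separation $D$ need not be known. Given $\delta_{\rm m}\ge0$, run Algorithm 2 with $D$ equal to each pairwise distance, discarding runs in which $P_k$ is empty or no summary is produced. Keep the output with the largest $f+\delta_{\rm m}h_{\rm m}$. The run with $D=h_{\rm m}(O)$ gives the following.

**Corollary 8.** *For $d$ and $g$ as in Theorem 6 and fixed $\varepsilon\in(0,1/8)$, a randomized polynomial-time algorithm returns a summary $S$ such that, for every summary $O$,*

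$$\mathbb E[f(S)+\delta_{\rm m}h_{\rm m}(S)]\ge(1-8\varepsilon)f^*(O)+\tfrac14\delta_{\rm m}h_{\rm m}(O).$$

This covers every non-negative combination of the three objectives of (Dasgupta et al., 2013). The gain is in the coefficient of coverage. When $h_{\rm m}$ or $h_{\rm t}$ dominates the objective, the specialized algorithms of Section 2 have better ratios.

### 4.2 Non-monotone scores

Theorem 4 does not need monotonicity. Let $g$ be non-negative and submodular. An example is the score $\log\det L_S$ of a DPP with likelihood kernel $L$, when it is non-negative. Let OPT be the maximum of $g$ over $D$-separated sets of any size.

Over a down-closed polytope that admits efficient linear optimization, the algorithm of (Buchbinder and Feldman, 2024) finds $x$ with $\mathbb Eg(Q_x)$ at least $0.401-\varepsilon$ times the best integral value, for any fixed $\varepsilon>0$. Apply it to $P$, and round by Theorem 4 with $\eta=\varepsilon/n$. Since $g\le n\cdot\mathrm{OPT}$, the result is a $D/4$-separated set of expected value at least $(0.401-2\varepsilon)\mathrm{OPT}$.

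### 4.3 A local union bound

Consider finitely many events with probabilities $x_v$, each mutually independent of its non-neighbors in a graph. Shearer (1985) proved that if $Z_W(x)>0$ for all $W$, then with positive probability none of the events occurs. Applying Lemma 1 to $x/\lambda$ for $\lambda$ close to one, and then (3), gives the following.

**Corollary 9.** *If, for every event, the probabilities of the events within two steps of it (itself included) sum to less than one, then with positive probability none of the events occurs.*

Disjoint events show that the constant one is best possible.

## 5 Conclusions

In any metric and under a cardinality budget, a quarter of the minimum distance can be guaranteed together with $1-1/e-\varepsilon$ of the coverage, in expectation. The rounding behind this result preserves marginals and loses nothing for any submodular function.

Theorem 7 shows that $1/4$ is the limit for lossless rounding of the ball relaxation and for negatively associated rounding. It is not a hardness result, and we have not settled whether a different algorithm can keep the factor $1-1/e-\varepsilon$ at separation $D/2$. We have also not optimized the factor $1/6$ for tree dispersion or evaluated the algorithm on text.
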